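# The Minimum Number of Solutions of a Centered Generalized Colorful Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

In generalized colorful linear programming (GCLP), introduced by Meunier, Mulzer, Sarrabezolles, and Stein, we have point sets $C_1,\dots,C_k\subset\mathbb R^d$ and budgets $l_1,\dots,l_k$. The convex version asks for a set that uses at most $l_i$ points of each $C_i$ and has the origin in its convex hull. Such a set exists if the budgets add up to more than $d$ and the instance is *centered*, that is, every $C_i$ has the origin in its convex hull.

Under these two assumptions, we determine the exact minimum number of solutions with precisely $l_i$ points from each $C_i$, for every dimension, number of colors, class sizes, and budgets. One configuration is extremal for all budgets at once. If $1\le l_i<|C_i|$ and the budgets add up to $d+1$, the minimum is $\sum_i|C_i|-d-k+1$. This contains Sarrabezolles' bound $d^2+1$ on the colorful simplicial depth, with a different proof. As an application, we obtain the minimum number of faces of each type in a Minkowski sum of convex hulls of generic point sets.

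## 1 Introduction

Let $C_1,\dots,C_{d+1}\subset\mathbb R^d$ be *color classes*, each with the origin in its convex hull. By Bárány's colorful Carathéodory theorem [4], we can pick one point of every color so that the chosen points again have the origin in their convex hull. Deza, Huang, Stephen, and Terlaky [8] asked how many such choices there must be. They found a configuration with only $d^2+1$ and conjectured that this is optimal. Sarrabezolles confirmed the conjecture.

**Theorem 1 ([12])** *Let $C_1,\dots,C_{d+1}\subset\mathbb R^d$ be sets of $d+1$ points with $\mathbf 0\in\operatorname{conv}(C_i)$ for all $i$. Then at least $d^2+1$ choices of one point from each class contain $\mathbf 0$ in their convex hull.*

Finding such a choice is a case of *colorful linear programming*, due to Bárány and Onn [5]. Meunier, Mulzer, Sarrabezolles, and Stein [11] extended this problem to GCLP by giving each color $i$ a budget $l_i$. They observed that the colorful Carathéodory theorem, applied to $l_i$ copies of $C_i$, still guarantees a solution, and they showed how to compute one for two colors.

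We ask how many solutions are guaranteed. Copying the classes does not answer this. It turns each solution into $l_1!\cdots l_k!$ colorful choices, which can be far more than the $d^2+1$ of Theorem 1. Moreover, Theorem 1 only concerns sets of size $d+1$, whereas the budgets may add up to any number.

We give the exact answer for the convex version of GCLP when every class has the origin in its convex hull (Theorem 2). The lower bound combines a dimension count in the exterior algebra with an integration by parts, and the matching configuration is explicit. In Section 3, we apply the result to the cone version of GCLP for points in an open halfspace, and to Minkowski sums in generic position.

## 2 The Number of Solutions

A *configuration* consists of classes $C_1,\dots,C_k\subset\mathbb R^d$, $d\ge1$, of sizes $n_1,\dots,n_k\ge2$. Points are labeled, so different points may have equal coordinates. Let $V$ be the set of all points, and let $N=|V|$. The configuration is *centered* if $\mathbf 0\in\operatorname{conv}(C_i)$ for all $i\in[k]$.

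The *type* of $S\subseteq V$ is the vector $(|S\cap C_1|,\dots,|S\cap C_k|)$. We call $S$ a *solution* if $\mathbf 0\in\operatorname{conv}(S)$, and we write $f_l$ for the number of solutions of type $l$. Integer vectors are compared coordinatewise, $|l|$ is the sum of the entries of $l$, and $\delta_i$ is the $i$th unit vector.

If $l_i=n_i$ for some $i$, every set of type $l$ in a centered configuration is a solution. Otherwise, there need not be any solution when $|l|\le d$. Hence, we call $l$ *admissible* if $0\le l_i<n_i$ for all $i$ and $|l|>d$. For an admissible $l$ with $\kappa$ nonzero entries, define

$$
\nu(l)=\sum_{\substack{0\le a\le l\\ |a|\ge d}}\ \prod_{i=1}^k\binom{n_i-1-a_i}{l_i-a_i}
\qquad\text{and}\qquad
\mu(l)=\nu(l)-\binom{\kappa-1}{|l|-d}.
$$

**Theorem 2** *Fix $d\ge 1$ and class sizes $n_1,\dots,n_k\ge2$.*

*(i) Every centered configuration has $f_l\ge\mu(l)$ for all admissible $l$.*

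*(ii) There is a centered configuration with $f_l=\mu(l)$ for all admissible $l$.*

Suppose that $|l|=d+1$ and that all $l_i$ are positive. Then only $a=l$ and $a=l-\delta_i$ contribute to $\nu(l)$, and

$$\mu(l)=N-d-k+1. \tag{1}$$

Thus, the minimum does not depend on how the total budget is divided among the colors. For classes of size $d+1$, it equals $(k-1)d+1$, and $k=d+1$ gives Theorem 1.

Some other special cases are classical. For $n_i=2$ and $l_i=1$, we recover the count behind Wendel's formula [14]. For two classes of size at least $d+1$ in general position, the lower bound (1) follows from Balinski's theorem [3]. Indeed, the convex combinations of $V$ that equal $\mathbf 0$ form a polytope of dimension $N-d-1$, and the vertices of type $l$ separate its graph.

The closest earlier bound for arbitrary types is the colorful fractional Helly theorem of Bulavka, Goodarzi, and Tancer [7], which holds for general convex sets. Mark one point in each class. Applied to open halfspaces, their theorem bounds $f_l$ from below by the number of sets of type $l$ with more than $d$ marked points. This is $0$ for $k\le d$, and it is $1$ in the setting of Theorem 1. Through Gale duality, the generalized lower bound theorem for polytopes bounds the number of solutions of a given size (see Welzl [13]), but it does not distinguish between types.

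### 2.1 The Lower Bound

We construct a large vector space of functions on the sets of type $l$, and we show that only a small subspace vanishes on all solutions. Such dimension counts in the exterior algebra go back to Kalai [9] and are also used in [7].

**Normalization.** A *dependency* of $S$ is a vector $x\in\mathbb R^S$ with $\sum_{p\in S}x_pp=\mathbf 0$. So $S$ is a solution if and only if it has a nonzero nonnegative dependency. We call $S$ *proper* if it contains no entire class. A configuration is *normalized* if every class sums to $\mathbf 0$ and every proper set of at most $d$ points is linearly independent.

Small perturbations and positive rescalings of the points create no new solutions. These operations suffice to normalize a centered configuration. For each class, take convex coefficients that express $\mathbf 0$, and replace them by nearby positive convex coefficients $\lambda_p$. Translate the class by the small vector $-\sum_p\lambda_pp$, and then multiply each point $p$ by $\lambda_p$. Now every class sums to $\mathbf 0$. Within the linear space of configurations with this property, the points of any proper set can be chosen freely. Hence, a generic small perturbation in this space is normalized.

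For the rest of this subsection, the configuration is normalized. We need the following fact.

$(*)$ *If $T$ contains a proper solution and $|T|\ge d+2$, then $T$ has two linearly independent nonnegative dependencies.*

To see this, use Carathéodory's theorem to find a nonempty proper set $R\subset T$ of at most $d+1$ points with a strictly positive dependency $x$. By normalization, $R$ has exactly $d+1$ points and spans $\mathbb R^d$. For $q\in T\setminus R$, take a dependency of $R\cup\{q\}$ with coefficient $1$ at $q$. Adding a large multiple of $x$ gives the second nonnegative dependency.

**The spaces $U_l$ and $Z_l$.** Order $V$ linearly, and let $E$ be the real exterior algebra with generators $e_p$, $p\in V$. We write its elements as $\Psi=\sum_{S\subseteq V}\Psi(S)e_S$, and we let $\Psi_l$ be the part of $\Psi$ supported on the sets of type $l$. We use $S+p$ and $T-p$ for adding and removing a point. For $p\in T$, define the sign $\sigma(p,T)$ by $e_p\wedge e_{T-p}=\sigma(p,T)e_T$. Then, for $y=\sum_py_pe_p$,

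$$(y\wedge\Psi)(T)=\sum_{p\in T}\sigma(p,T)\,y_p\,\Psi(T-p). \tag{2}$$

Let $\partial_i$ be the antiderivation with $\partial_ie_p=1$ for $p\in C_i$ and $\partial_ie_p=0$ otherwise. Explicitly,

$$(\partial_i\Psi)(S)=\sum_{p\in C_i\setminus S}\sigma(p,S+p)\,\Psi(S+p). \tag{3}$$

The maps $\partial_i$ anticommute, and $\partial_i^2=0$.

Let $\theta_j=\sum_pp_je_p$, where $p_j$ is the $j$th coordinate of $p$, and put $\omega=\theta_1\wedge\dots\wedge\theta_d$. Then $\omega(R)=\det R$ for every set $R$ of $d$ points. Since each class sums to $\mathbf 0$, we have $\partial_i\omega=0$. Define

$$
U_l=\{(\omega\wedge\phi)_l\mid\phi\in E\},\qquad
Z_l=\{\psi\in U_l\mid\psi(S)=0\text{ for every solution }S\}.
$$

We have $e_p\wedge U_l\subseteq U_{l+\delta_i}$ for $p\in C_i$, and $\partial_iU_l\subseteq U_{l-\delta_i}$. Supersets of solutions are solutions, so (3) also gives $\partial_iZ_l\subseteq Z_{l-\delta_i}$. Restricting the elements of $U_l$ to the solutions of type $l$ shows that

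$$f_l\ge\dim U_l-\dim Z_l. \tag{4}$$

**Lemma 3** *If $l$ is admissible, then $\dim U_l\ge\nu(l)$.*

**Proof.** For $S$ of type $l$, let $a_i$ be the length of the longest initial segment of $C_i$ contained in $S$. Exactly $\prod_i\binom{n_i-1-a_i}{l_i-a_i}$ sets give the vector $a$, so there are $\nu(l)$ sets with $|a|\ge d$.

For each such $S$, choose a set $R\subseteq S$ of $d$ points that is a union of initial segments. Put $\psi_S=(\omega\wedge e_{S\setminus R})_l$. Since $R$ is proper, $\psi_S(S)=\pm\det R\ne0$. Every other set in the support of $\psi_S$ arises from $S$ by replacing $R$ with a different set of the same type. This strictly increases the sum of the positions of its points in the order. Hence, the $\psi_S$ form a triangular system and are linearly independent. $\square$

The next lemma is the main step. It gives a condition under which an element of $Z_l$ must vanish beyond the solutions.

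**Lemma 4** *Let $i\in[k]$, and let $\psi\in Z_l$ satisfy $\partial_j\psi=0$ for all $j\ne i$. Let $T_0$ be a set of type $l+\delta_i$ with two linearly independent nonnegative dependencies. Then $\psi(T_0-p)=0$ for all $p\in T_0\cap C_i$.*

**Proof.** Write $\psi=\Psi_l$, where $\Psi$ is a multiple of $\omega$. For each $j\ne i$ in turn, pick $q\in C_j$ and replace $\Psi$ by

$$\partial_j(e_q\wedge\Psi)=\Psi-e_q\wedge\partial_j\Psi.$$

The result is a multiple of $\omega$, and its part of type $l$ is still $\psi$. It is annihilated by $\partial_j$ and by the maps treated before. We may therefore assume that $\partial_j\Psi=0$ for all $j\ne i$.

Choose numbers $c_p>0$ for $p\in C_i$, and set $c_p=0$ for all other points. Let $\Phi=(\sum_pc_pe_p)\wedge\Psi$. Then $\partial_j\Phi=0$ for $j\ne i$. For $T$ of type $l+\delta_i$, we have

$$\Phi(T)=\sum_{p\in T\cap C_i}\sigma(p,T)\,c_p\,\psi(T-p). \tag{5}$$

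Since the positive numbers $c_p$ are arbitrary, it suffices to prove that $\Phi(T_0)=0$.

Call a set $S$ *tame* if $S\setminus C_i$ is not a solution. Subsets of tame sets are tame. If a set $T$ of type $l+\delta_i$ is not tame, then all sets $T-p$ in (5) are solutions, and so $\Phi(T)=0$. In particular, we may assume that $T_0$ is tame.

For $0<\varepsilon\le1$ and tame $S$, define

$$
F(x)=\exp\Big(-\varepsilon\sum_pc_px_p-\Big\|\sum_px_pp\Big\|^2\Big),\qquad
w(S)=\int_{\mathbb R^S_{\ge0}}F(x)\,dx,
$$

where the coordinates outside $S$ are zero. Put $w(S)=0$ if $S$ is not tame. For tame $S$, the positively homogeneous function $\varepsilon\sum c_px_p+\|\sum x_pp\|$ vanishes on $\mathbb R^S_{\ge0}$ only at the origin. As $t^2\ge t-1$, the function $F$ and its first derivatives decay exponentially on this orthant. So $w(S)$ is finite, and for tame $T$ and $p\in T$,

$$\int_{\mathbb R^T_{\ge0}}\frac{\partial F}{\partial x_p}\,dx=-w(T-p). \tag{6}$$

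Now let $T$ be tame and of type $l+\delta_i$. Set $\xi_p=\sigma(p,T)\Psi(T-p)$ for $p\in T$. Since $\Psi$ is a multiple of $\omega$, we have $\theta_j\wedge\Psi=0$ for all $j\in[d]$. By (2), this means that $\xi$ is a dependency of $T$. Also by (2), $\sum_pc_p\xi_p=\Phi(T)$. Thus, the derivative of $F$ in direction $\xi$ is $-\varepsilon\Phi(T)F$. Integrating and using (6), we get

$$\varepsilon\,\Phi(T)\,w(T)=\sum_{p\in T}\sigma(p,T)\,\Psi(T-p)\,w(T-p).$$

After multiplication by $\Phi(T)$, this holds for every $T$ of type $l+\delta_i$, because $\Phi(T)=0$ if $T$ is not tame. We sum over all these $T$ and group the terms on the right by $S=T-p$. With (3), this gives

$$
\varepsilon\sum_Tw(T)\,\Phi(T)^2
=\sum_{j=1}^k\ \sum_{S\text{ of type }l+\delta_i-\delta_j}w(S)\,\Psi(S)\,(\partial_j\Phi)(S)
=\sum_{S\text{ of type }l}w(S)\,\psi(S)\,(\partial_i\Phi)(S). \tag{7}
$$

Let $\varepsilon\to0$. Since $\psi\in Z_l$, only non-solutions $S$ contribute to the last sum. For them, $w(S)$ is at most the integral of $\exp(-\|\sum x_pp\|^2)$ over $\mathbb R^S_{\ge0}$, which is finite. So the right-hand side of (7) stays bounded.

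All terms on the left are nonnegative. Let $u,v$ be linearly independent nonnegative dependencies of $T_0$, and extend them by standard unit vectors to a basis of $\mathbb R^{T_0}$. Consider the parallelepiped spanned by $u/\varepsilon$, $v/\varepsilon$, and these unit vectors. It lies in the orthant, its volume is proportional to $\varepsilon^{-2}$, and on it $F$ is bounded below by a positive constant independent of $\varepsilon$. Hence, $\varepsilon\,w(T_0)\to\infty$, and (7) forces $\Phi(T_0)=0$. $\square$

The identity (7) is modeled on Minkowski's relation for mixed area measures and on integration by parts for positive superforms in tropical geometry [10]. We now apply Lemma 4 repeatedly.

**Lemma 5** *Let $l$ be admissible, and let $\psi\in Z_l$ satisfy $\partial_2\psi=\dots=\partial_k\psi=0$. Then $\psi=0$.*

**Proof.** Suppose that $\psi\ne0$. We modify $\psi$ and $l$ in rounds $i=1,\dots,k$. During round $i$, the type $l$ is admissible, $\psi$ is a nonzero element of $Z_l$, and $\partial_j\psi=0$ for all $j\ne i$.

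Choose $S$ with $\psi(S)\ne0$ and a point $p\in C_i\setminus S$. Then $\chi=e_p\wedge\psi$ is a nonzero element of $U_{l+\delta_i}$, and $\partial_j\chi=0$ for $j\ne i$. By $(*)$ and Lemma 4, $\chi$ vanishes on every set that contains a proper solution.

If $l_i+1<n_i$, all sets of type $l+\delta_i$ are proper, and so $\chi\in Z_{l+\delta_i}$. We replace $(\psi,l)$ by $(\chi,l+\delta_i)$ and repeat the step.

If $l_i+1=n_i$, then $(\partial_i\chi)(S)=\pm\chi(S\cup C_i)$ for every $S$ of type $l$. Hence, $\partial_i\chi$ is a nonzero element of $Z_l$, and it is annihilated by all of $\partial_1,\dots,\partial_k$. We replace $\psi$ by $\partial_i\chi$ and end the round.

After round $k$, we have $l=(n_1-1,\dots,n_k-1)$ and $\partial_j\psi=0$ for all $j$. If two distinct sets $S,S'$ of type $l$ differ only in color $j$, then $(\partial_j\psi)(S\cap S')=0$ gives $|\psi(S)|=|\psi(S')|$. So $\psi$ is nonzero on every set of type $l$, and none of these sets is a solution.

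However, the dependencies of $V$ form a space of dimension at least $N-d>k$. One of them is therefore nonconstant on some class. Subtract from it, on each class, its minimum over that class. Since the classes sum to $\mathbf 0$, the result is a nonzero nonnegative dependency with proper support. This support extends to a solution of type $l$, a contradiction. $\square$

**Proof of Theorem 2(i).** Delete the classes with $l_i=0$, so that $\kappa=k$, and normalize the configuration. Let $r=|l|-d$. For $I\subseteq\{2,\dots,k\}$, let $\partial_I$ be the product of the maps $\partial_i$, $i\in I$, in a fixed order.

Take a nonzero $\psi\in Z_l$, and choose an inclusion-maximal $I$ with $\partial_I\psi\ne0$. Then $\partial_I\psi$ lies in $Z_{l'}$ for $l'=l-\sum_{i\in I}\delta_i$, and it is annihilated by $\partial_2,\dots,\partial_k$. Lemma 5 rules out $|l'|>d$, and $U_{l'}=0$ if $|l'|<d$. Thus, $|I|=r$.

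It follows that the linear map $\psi\mapsto(\partial_I\psi)_{|I|=r}$ is injective on $Z_l$. For $|l'|=d$, the space $U_{l'}$ is spanned by $\omega_{l'}$. Hence, $\dim Z_l\le\binom{k-1}{r}$. Together with (4) and Lemma 3, this gives $f_l\ge\mu(l)$. $\square$

### 2.2 An Extremal Configuration

We now number the coordinates of $\mathbb R^d$ from $0$ to $d-1$. Fix reals $t_1<\dots<t_k$ and a large number $B$. The class $C_i$ consists of points $p_{i,q}$, where the index $q$ is read modulo $n_i$. The $j$th coordinate of $p_{i,q}$ is

$$
\begin{cases}(n_i-1)\,B^{t_ij}&\text{if }j\equiv q\pmod{n_i},\\ -B^{t_ij}&\text{otherwise.}\end{cases}
$$

Every class sums to $\mathbf 0$, so the configuration is centered. The exponents $t_ij$ are those of a tropical cyclic polytope [6]. They allow us to prescribe which coordinates dominate in each class.

**Lemma 6** *Let $0\le b_1\le b_1'\le b_2\le b_2'\le\dots\le b_k\le b_k'\le d-1$ be integers such that $J_i=\{b_i,\dots,b_i'\}$ has fewer than $n_i$ elements for all $i$. If $B$ is large enough, some linear function is positive on the points $p_{i,j}$ with $i\in[k]$, $j\in J_i$, and negative on all other points.*

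**Proof.** For $j=0,\dots,d-2$, choose a real $s_j$ such that, for all $i$,

$$s_j<t_i\ \text{ if }j<b_i,\qquad s_j=t_i\ \text{ if }b_i\le j<b_i',\qquad s_j>t_i\ \text{ if }b_i'\le j.$$

This is possible: the third case holds for an initial segment of the indices $i$, the first for a final segment, and the second for at most one index in between.

Let $y_j=B^{-(s_0+\dots+s_{j-1})}$, with $y_0=1$. From $j$ to $j+1$, the exponent of $B$ in $y_jB^{t_ij}$ changes by $t_i-s_j$. So it is maximal exactly for $j\in J_i$. Divide $\langle y,p_{i,q}\rangle$ by this maximal power of $B$ and let $B\to\infty$. The limit is $n_i-|J_i|>0$ if $q$ is congruent to an element of $J_i$, and it is $-|J_i|<0$ otherwise. $\square$

**Proof of Theorem 2(ii).** Deleting classes leaves a configuration of the same form. Choose $B$ so large that Lemma 6 holds for every subfamily of the classes and every choice of intervals. Let $l$ be admissible. We may assume that all $l_i$ are positive. By part (i), it suffices to show that $f_l\le\mu(l)$.

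For a set $S$ of type $l$, put $j_0=0$, and let $j_i$ be the smallest integer $j\ge j_{i-1}$ with $p_{i,j}\notin S$. Let $a_i=j_i-j_{i-1}$, so that $0\le a\le l$. Prescribing $a$ forces $a_i$ points of $C_i$ to be in $S$ and one point of $C_i$ to be outside $S$. Hence, exactly $\nu(l)$ sets satisfy $j_k=|a|\ge d$. If $j_k\le d-1$, Lemma 6 with $J_i=\{j_i\}$ gives a linear function that is negative on $S$. Thus, all solutions are among these $\nu(l)$ sets.

It remains to find $\binom{k-1}{|l|-d}$ non-solutions among them. For each $g\in\{0,1\}^{k-1}$ with exactly $|l|-d$ zeros, define

$$b_1=0,\qquad b_i'=b_i+l_i-1,\qquad b_{i+1}=b_i'+g_i.$$

Then $b_k'=d-1$. The set $S_g=\{p_{i,j}\mid i\in[k],\ b_i\le j\le b_i'\}$ has type $l$, and by Lemma 6 it is not a solution.

For $S_g$, induction on $i$ gives $j_i=b_i'+1$. Indeed, $j_{i-1}\in\{b_i,b_i+1\}$, and $p_{i,b_i'+1}\notin S_g$ because $l_i<n_i$. In particular, $j_k=d$. Moreover, $S_g$ determines the numbers $b_i'$, and hence $g$. So the sets $S_g$ are distinct. $\square$

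Normalizing this configuration creates no solutions, and by part (i) it cannot lower any admissible $f_l$. Therefore, equality is also attained by a normalized configuration.

## 3 Applications

We begin with the cone version of GCLP. The two-color algorithm of [11] works with classes of $d$ points in $\mathbb R^d$ whose positive spans contain a common vector. If all points lie on one side of a hyperplane through the origin, we get the exact minimum for any number of colors.

**Corollary 7** *Let $k\ge2$, and let $C_1,\dots,C_k\subset\mathbb R^d$ be sets of size $d$ in a common open halfspace whose boundary contains the origin. Let $\mathbf 0\ne\boldsymbol b\in\operatorname{pos}(C_i)$ for all $i$, and let $l_1,\dots,l_k$ be positive integers with sum $d$. Then at least $(k-1)(d-1)+1$ sets of type $l$ contain $\boldsymbol b$ in their positive span. This bound is tight.*

**Proof.** Rescale $\boldsymbol b$ and all points so that they lie in one affine hyperplane that misses the origin. With $\boldsymbol b$ as its origin, this hyperplane carries a centered configuration of dimension $d-1$. Every centered configuration with these parameters arises in this way. Now apply Theorem 2 and (1). $\square$

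The halfspace assumption cannot be dropped. For $\boldsymbol b=(0,1)$, $C_1=\{(1,2),(-1,-1)\}$, and $C_2=\{(-1,2),(1,-1)\}$, only one set of type $(1,1)$ has $\boldsymbol b$ in its positive span.

Our second application uses the colorful Gale transform of Adiprasito et al. [2]. Let $Q_1,\dots,Q_k\subset\mathbb R^D$ be point sets of sizes $n_i\ge2$, with $\sum_i(n_i-1)>D\ge1$. We call them *generic* if $\sum_i\operatorname{conv}(F_i)$ has dimension $D$ for all nonempty $F_i\subseteq Q_i$ with $\sum_i(|F_i|-1)=D$.

Assume that the sets are generic, and let $P=\sum_i\operatorname{conv}(Q_i)$. If $F_i$ is the set of minimizers in $Q_i$ of a nonzero linear function, then $\sum_i(|F_i|-1)<D$. The corresponding face of $P$ determines the sets $F_i$, and it is affinely isomorphic to the product of the simplices $\operatorname{conv}(F_i)$. Its *type* is the vector $m$ with $m_i=|F_i|-1$.

**Theorem 8** *Let $Q_1,\dots,Q_k$ be generic sets as above. Let $0\le m_i\le n_i-1$ for all $i$, let $r=D-|m|\ge1$, and let $\kappa$ be the number of indices with $m_i<n_i-1$. Then $P$ has at least*

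$$\sum_{\substack{m_i\le b_i\le n_i-1\\ |b|\le D}}\ \prod_{i=1}^k\binom{b_i}{m_i}\ -\ \binom{\kappa-1}{r}$$

*faces of type $m$. For given $D$ and $n_1,\dots,n_k$, one generic family attains this bound for all $m$. If all $n_i$ exceed $D$, the bound equals $\binom{D+k}{r}-\binom{k-1}{r}$.*

**Proof.** Let $V$ be the disjoint union of the $Q_i$. Let $K\subset\mathbb R^V$ consist of the vectors with entry $\langle u,q\rangle+\lambda_i$ at $q\in Q_i$, where $u\in\mathbb R^D$ and $\lambda\in\mathbb R^k$. Since $P$ is full-dimensional, $\dim K=D+k$. Put $d=N-D-k\ge1$, and take a $d\times N$ matrix with kernel $K$. Its columns form a configuration in $\mathbb R^d$ in which every class sums to $\mathbf 0$.

Let $S\subseteq V$ be proper, and let $F_i=Q_i\setminus S$. Then $S$ is a solution if and only if some nonzero nonnegative vector in $K$ vanishes on all $F_i$. Equivalently, there is a $u\ne\mathbf 0$ such that each $F_i$ consists of minimizers of $\langle u,\cdot\rangle$ in $Q_i$. As the proper faces of $P$ are products of simplices, this holds exactly when the sets $F_i$ define a proper face. So the faces of type $m$ correspond to the solutions of type $l$, where $l_i=n_i-1-m_i$. We have $|l|-d=r$, and substituting $b_i=n_i-1-a_i$ in $\mu(l)$ gives the stated bound.

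For tightness, take a normalized extremal configuration in $\mathbb R^d$. Extend the indicator vectors of its classes by $D$ further vectors to a basis of its dependencies. Use these $D$ vectors as the coordinates of the points in $Q_1,\dots,Q_k$. A failure of genericity would give a nonzero dependency on a proper set of $d$ points. Hence, the sets are generic, and they attain the bound for all $m$.

Finally, suppose that all $n_i$ exceed $D$. Then $\kappa=k$, and the conditions $b_i\le n_i-1$ are redundant. The sum is the coefficient of $z^D$ in $z^{|m|}/(1-z)^{|m|+k+1}$, which is $\binom{D+k}{r}$. $\square$

Adiprasito [1] used the hard Lefschetz theorem to prove lower bounds for Minkowski sums of full-dimensional simplicial polytopes in general position. His bounds concern the total number of faces of each dimension, for summands with prescribed numbers of vertices. Theorem 8 does not require the points of $Q_i$ to be vertices, but it counts each type separately and allows summands of lower dimension.

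## References

[1] Karim Adiprasito. Lefschetz and lower bound theorems for Minkowski sums. arXiv:1711.07218, 2017.

[2] Karim Adiprasito, Philip Brinkmann, Arnau Padrol, Pavel Paták, Zuzana Patáková, and Raman Sanyal. Colorful simplicial depth, Minkowski sums, and generalized Gale transforms. arXiv:1607.00347, 2016.

[3] Michel L. Balinski. On the graph structure of convex polyhedra in $n$-space. *Pacific Journal of Mathematics*, 11:431–434, 1961.

[4] Imre Bárány. A generalization of Carathéodory's theorem. *Discrete Mathematics*, 40:141–152, 1982.

[5] Imre Bárány and Shmuel Onn. Colourful linear programming and its relatives. *Mathematics of Operations Research*, 22:550–567, 1997.

[6] Florian Block and Josephine Yu. Tropical convexity via cellular resolutions. *Journal of Algebraic Combinatorics*, 24:103–114, 2006.

[7] Denys Bulavka, Afshin Goodarzi, and Martin Tancer. Optimal bounds for the colorful fractional Helly theorem. arXiv:2010.15765, 2020.

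[8] Antoine Deza, Sui Huang, Tamon Stephen, and Tamás Terlaky. Colourful simplicial depth. *Discrete & Computational Geometry*, 35, 2006.

[9] Gil Kalai. Intersection patterns of convex sets. *Israel Journal of Mathematics*, 48:161–174, 1984.

[10] Aron Lagerberg. Super currents and tropical geometry. *Mathematische Zeitschrift*, 270:1011–1050, 2012.

[11] Frédéric Meunier, Wolfgang Mulzer, Pauline Sarrabezolles, and Yannik Stein. Generalized colorful linear programming and further applications. In *EuroCG 2016*.

[12] Pauline Sarrabezolles. The colourful simplicial depth conjecture. *Journal of Combinatorial Theory, Series A*, 130:119–128, 2015.

[13] Emo Welzl. Entering and leaving $j$-facets. *Discrete & Computational Geometry*, 25:351–364, 2001.

[14] James G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11:109–111, 1962.
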